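# Approximate Recovery of Most Causal Effects under Unknown, Bounded Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical methods for recovering causal effects from selection bias require knowing which variables do not influence selection. In large volunteer databases this is rarely known. We let selection depend on everything, assume only that $\Delta=E[-\log P(S{=}1\mid\mathbf V)]$ is bounded, and ask for approximate answers to most queries in a given workload. For discrete models whose biased distribution is known, we give conditions under which the external data needed grow with neither the number of variables nor the number of queries.

First, for adjustment formulas on $k$ variables with overlap $\eta$, unbiased data on $km$ variables give mean squared error at most $\Delta/(\eta m)$. Second, the true values of $m$ randomly drawn effects give mean squared error $O(\Delta/m)$ on any workload of identifiable effects, however many variables their formulas involve. This requires each intervention to meet boundedly many c-components, of bounded size and satisfying a uniform positivity condition.

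For single treatments with overlap $\eta$ and no descendant in their own c-component, we determine the minimax error. It is $\Theta(\min\{1,c\Delta/(\eta m)\})$ for $\Delta\ge2$ and $\eta\le1/9$, where $c$ bounds the number of treatments in a c-component. Finally, under overlap given the hidden confounders, a causal order can replace the diagram. The added cost is the information that the treatments carry about those confounders.

## Introduction

A growing share of causal knowledge in the empirical sciences comes from a few very large databases. A biobank records thousands of variables on people who agreed to take part, and is then used to study thousands of treatments and outcomes. All of these studies inherit the same two problems. The treatments were not randomized, which leads to *confounding bias*, and the participants were not sampled at random, which leads to *selection bias*.

The first problem is the subject of *identifiability* (Pearl 2000). Given a causal diagram, complete algorithms decide whether an effect $P_{\mathbf x}(\mathbf y)$ can be computed from the population distribution $P(\mathbf v)$ (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006).

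The second is the subject of *recoverability*. An indicator $S$ of entry into the sample is added to the diagram, and the effect must be computed from $P(\mathbf v\mid S{=}1)$ (Bareinboim, Tian, and Pearl 2014; Bareinboim and Tian 2015). Correa, Tian, and Bareinboim (2019) gave a necessary graphical condition for this task. They also gave an algorithm that uses an unbiased distribution $P(\mathbf t)$ over some of the variables, such as a census provides. Recent work treats partially known graphs (Chen and Mooij 2026) and restricted classes of distributions (Qiu et al. 2026).

The graphical approach draws its power from the arrows into $S$ that are absent. If every outcome may affect participation, the condition of Correa, Tian, and Bareinboim fails for every effect. A bound on the strength of selection gives an interval for each effect (Smith and VanderWeele 2019), but the interval is narrow only when selection is weak. It would seem that each new question needs its own unbiased data.

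We show that, under overlap conditions, most questions do not. All studies of a database share one selection event, and that event can hide only a limited amount of information. External data collected for a few questions therefore correct most of the others.

For *averages*, the underlying principle is known. A few reweighting steps suffice to match many linear statistics (Trevisan, Tulsiani, and Vadhan 2009; Hardt and Rothblum 2010), even starting from a shifted dataset (Liu et al. 2021). Chen (2023) analyzes synthetic controls through online learning, and D'Amour et al. (2021) use the chain rule for relative entropy to study overlap in high dimension. Our Lemmas 1 and 6 are standard tools of this kind.

Causal effects, however, are nonlinear in $P(\mathbf v)$. They depend on propensity scores and c-factors that can have exponentially many parameters, none of them recoverable. Known effects have been used to correct observational studies under a model for the bias (Schuemie et al. 2014; Kallus, Puli, and Shalit 2018), and multiple treatments have been used to infer a shared confounder under a factor model (Wang and Blei 2019). We assume no such model. Our contributions are the following.

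- For adjustment formulas on $k$ variables with overlap, we determine up to an absolute constant how many variables a census must measure (Theorems 1 and 2). Theorem 3 gives a finite-sample version of the reweighting.
- We show that the effects of all treatments can be made linear in one extended distribution, at a cost in relative entropy that need not grow with their number. Given only a causal order, and overlap conditional on the hidden confounders, this corrects both biases together (Theorem 4).
- We prove that a bounded number of externally supplied *numbers* approximately recovers most effects in any identifiable workload. Each intervention must meet boundedly many c-components, of bounded size and uniformly positive (Theorem 5). In-degrees are unrestricted.
- For single treatments with no descendant in their own c-component, we find the minimax error in all four parameters (Theorems 6 and 7). Hidden confounding multiplies the cost of selection bias by $c$, even though every effect remains identifiable by adjustment.

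Proofs not given in the text are in the appendices.

## Structural Models, Causal Effects, and Approximate Recoverability

We use structural causal models (Pearl 2000) with independent exogenous variables $\mathbf U$ and observed variables $\mathbf V=(V_1,\dots,V_n)$. The observed variables have finite domains and are listed in a topological order of the diagram $\mathcal G$. The sets $Pa(\cdot)$ and $An(\cdot)$ include their argument, while "descendant" means proper descendant. Logarithms are natural, $KL$ is relative entropy, and $kl(a\|b)$ is the relative entropy between Bernoulli distributions.

The indicator $S$ has no children and **may depend on all of $\mathbf V$ and $\mathbf U$**, so we omit it from $\mathcal G$. The analyst knows $P^S(\mathbf v)=P(\mathbf v\mid S{=}1)$, which is assumed positive.

**Definition 1** (Strength of Selection). *Let $\alpha=P(S{=}1)$. Define*
$$\delta=KL(P\|P^S),\qquad \Delta=E_P[-\log P(S{=}1\mid\mathbf V)]=\delta+\log(1/\alpha).$$

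If every unit is included with probability at least $1/\Gamma$, then $\delta\le\Delta\le\log\Gamma$, whatever the value of $n$. Our procedures do not need to know $\delta$ or $\Delta$.

**Definition 2** (Workload and Risk). *A query $q$ asks for a number $\theta_q=P_{\mathbf x}(\mathbf y)$. A workload is a distribution $\mu$ over queries, and a treatment is a variable on which some query of $\mu$ intervenes. The risk of a procedure is*
$$E\,E_{q\sim\mu}(\hat\theta_q-\theta_q)^2,$$
*where the outer expectation is over the procedure's random choices.*

If the risk is at most $\gamma\varepsilon^2$, the expected fraction of queries with error above $\varepsilon$ is at most $\gamma$. The workload is arbitrary, and may consist entirely of large and badly biased effects.

**Definition 3** (External Data). *A census on $\mathbf T\subseteq\mathbf V$ returns $P(\mathbf t)$. A benchmark for a query $q$ of the workload returns $\theta_q$.*

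A census is the external source of Correa, Tian, and Bareinboim (2019). A benchmark could come from a representative experiment, or from a registry that releases only results.

A *c-component* is a connected component of the bidirected part of $\mathcal G$. The *c-factor* of a set $\mathbf H$ is $Q[\mathbf H]=P_{\mathbf v\setminus\mathbf h}(\mathbf h)$, a function of $Pa(\mathbf H)$. We use the following results (Tian and Pearl 2002; Tian 2002; Huang and Valtorta 2006), in which $C$ ranges over the c-components.

- **(F1)** $Q[\mathbf H]=\prod_CQ[\mathbf H\cap C]$. If $\mathbf H=An(\mathbf H)$, then $Q[\mathbf H]=P(\mathbf h)$. If $X\in\mathbf H$ has no child in $\mathbf H$, then $Q[\mathbf H\setminus X]=\sum_xQ[\mathbf H]$.
- **(F2)** $Q[C]=\prod_{V_i\in C}P(v_i\mid\mathbf t_i)$, where $\mathbf T_i\subseteq Pa(C)$ is a set of predecessors of $V_i$ determined by $\mathcal G$.
- **(F3)** Let $\mathbf D=An(\mathbf Y)_{\mathcal G_{\mathbf V\setminus\mathbf X}}$. If $P_{\mathbf x}(\mathbf y)$ is identifiable, the procedure IDENTIFY expresses each $Q[\mathbf D\cap C]$ in terms of $Q[C]$. The expression depends only on $\mathcal G_C$ and $\mathbf D\cap C$. It uses products, quotients, and sums over variables in $C$.

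We define the *degree* of such an expression recursively. An input has degree 1 and a constant has degree 0. A sum has the largest degree of its terms, and degrees add under products and quotients. By induction, if the logarithm of every input changes by at most $\xi$, the logarithm of an expression of degree $d$ changes by at most $d\xi$.

## Recoverability with Census Tables

We begin with effects whose formulas involve few variables. The procedure is one pass of *raking* (Deming and Stephan 1940) over randomly drawn queries. We state it for an abstract finite space $\Omega$, since a larger space is needed later. Each query has a statistic $\phi_q$ on $\Omega$, and $R^{q}$ denotes the law of $\phi_q$ under a distribution $R$.

---
**Algorithm 1** RAKE$(R,\mu,m)$

**Input** A positive distribution $R$ on $\Omega$, and access to the laws $P^q$ of a positive target $P$.

**Output** An estimate for every query.

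1. Set $R_1=R$.
2. For $t=1,\dots,m$, draw $q_t\sim\mu$, obtain $P^{q_t}$, and set
$$R_{t+1}(\omega)=R_t(\omega)\,\frac{P^{q_t}(\phi_{q_t}(\omega))}{R_t^{q_t}(\phi_{q_t}(\omega))}.$$
3. Answer each query by averaging its estimates under $R_1,\dots,R_{m+1}$.

---

The analysis rests on the Pythagorean identity of Csiszár (1975).

**Lemma 1.** *For any sequence of queries, $\sum_tKL(P^{q_t}\|R_t^{q_t})\le KL(P\|R)$. For independent draws from $\mu$,*
$$\frac1{m+1}\sum_{t=1}^{m+1}E\,E_{q\sim\mu}KL(P^q\|R_t^q)\le\frac{KL(P\|R)}{m+1}.$$

*Proof.* We have
$$KL(P\|R_t)-KL(P\|R_{t+1})=E_P\log(R_{t+1}/R_t)=KL(P^{q_t}\|R_t^{q_t}),$$
and the sum telescopes. For the second claim, imagine one further draw $q_{m+1}$. Each $q_t$ is independent of $R_t$, so it can be replaced in expectation by a fresh query. □

**Definition 4** (Condition Number). *Suppose $\theta_q=F_q(P(\mathbf W_q))$, where $\mathbf W_q\subseteq\mathbf V$ and $F_q$ is a formula whose value is truncated at 1. It has condition number at most $\kappa$ if, for every positive table $R$ on $\mathbf W_q$,*
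$$(F_q(R)-\theta_q)^2\le\kappa\,KL(P(\mathbf W_q)\|R).$$

**Lemma 2.** *(i) The adjustment formula $\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$ has condition number at most $1/\eta$ if it has overlap $\eta$, that is, if $P(\mathbf x\mid\mathbf z)\ge\eta$ for all $\mathbf z$.*

*(ii) A formula of degree $d\ge1$ in a table whose cells are at least $\lambda$ has condition number at most $9d^2/\lambda$.*

**Theorem 1.** *Suppose every query has a formula on at most $k$ variables with condition number at most $\kappa$. Then a census on at most $km$ variables gives risk at most $\kappa\delta/(m+1)$. For adjustment formulas with overlap $\eta$, the risk is at most $\delta/(\eta(m+1))$.*

*Proof.* Run RAKE from $P^S$ with $\phi_q=\mathbf W_q$ and estimates $F_q(R_t^q)$. A census on $\bigcup_t\mathbf W_{q_t}$ supplies the required tables. Apply Definition 4, Lemma 1, and convexity of the square. □

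For example, suppose a variable $H$ modifies the effect of $X_j$ on $Y_j$ for a million indices $j$, and also drives selection. All million effects can then be biased. Raking on a few pairs $(X_j,Y_j)$ shifts weight between the values of $H$, which corrects the other pairs. The analyst need not know the role of $H$, and the census need not measure it.

Neither a better choice of variables nor the use of their full joint distribution improves the worst-case rate.

**Theorem 2.** *Let $k\ge3$, $0<\eta\le1/4$, $\delta_0>0$ and $m\ge1$. There are a diagram without bidirected edges, a biased distribution, and a workload of adjustment queries on $k$ variables with the following property. Every procedure using a census on at most $km$ adaptively chosen variables has risk*
$$\Omega\big(\min\{1,\delta_0/(\eta m)\}\big)$$
*in some model with $\delta\le\delta_0$ and overlap $\eta$. The implied constant is absolute.*

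The tables can also be recovered from samples whose sizes do not depend on $n$.

**Theorem 3.** *Suppose $P\le\Gamma P^S$. We are given $N_b$ independent biased records and, independently, $N_u$ independent unbiased records on $\bigcup_{t\le m}\mathbf W_{q_t}$. Then $m$ reweighting steps on the biased records produce a weighted empirical distribution $\bar R$ with*
$$E\,E_{q\sim\mu}\|\bar R(\mathbf W_q)-P(\mathbf W_q)\|_2^2\le\frac{2\log(2\Gamma)}{m+1}+\frac2{N_u}+\frac{8\Gamma}{N_b}.$$

## Recoverability with Benchmark Effects

An analysis that adjusts for a whole medical history has $k$ close to $n$, and Theorem 1 then asks for a census of almost everything. In this section the external source supplies only one number for each sampled query.

Raking does not apply directly, because $\theta_q$ is not the probability under $P$ of a known event. One could rake each interventional distribution separately, but that pays for selection once per treatment. We instead attach fictitious coins to each unit, so that the units whose coins land heads form an experimental population. This is rejection sampling, which Zadrozny (2004) used to correct selection with known probabilities. Here the probabilities are unknown. The key point is that the errors in all the coins can be charged to one budget.

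**Lemma 3** (Linearization). *Consider finitely many random variables $a_i\in(0,1/2]$, which are functions of $(\mathbf U,\mathbf V)$, and known functions $\hat a_i(\mathbf V)\in(0,1/2]$. Suppose each query has a known event $A_q$ on $\mathbf V$, a known index set $I_q$, and a known constant $\beta_q\in[\beta,1]$ such that*
$$\beta_q\theta_q=E\Big[1_{A_q}\prod_{i\in I_q}a_i\Big].\tag{1}$$
*Let $\Lambda=\delta+\sum_iE\,kl(a_i\|\hat a_i)$. Then $m$ benchmarks drawn from $\mu$ give risk at most $2\Lambda/(\beta(m+1))$.*

*Moreover, along any sequence of queries, each answered before its benchmark is revealed, the total squared error is at most $2\Lambda/\beta$.*

*Proof.* Let $\tilde P$ be the law of $(\mathbf V,\mathbf B)$ when, given $(\mathbf U,\mathbf V)$, the $B_i$ are independent Bernoulli$(a_i)$ variables. Let $\tilde R$ draw $\mathbf V$ from $P^S$ and use $\hat a_i$ in place of $a_i$. The analyst knows $\tilde R$. The chain rule and convexity give $KL(\tilde P\|\tilde R)\le\Lambda$.

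Let $E_q=A_q\cap\{B_i=1\text{ for all }i\in I_q\}$. By (1), a benchmark reveals $\tilde P(E_q)=\beta_q\theta_q$. We can therefore run RAKE from $\tilde R$ with $\phi_q=1_{E_q}$ and estimates $\hat\theta_q=\min\{1,R_t(E_q)/\beta_q\}$.

We use the identity
$$kl(p\|r)=\int_p^r\frac{u-p}{u(1-u)}\,du.\tag{2}$$
Take $p=\beta_q\theta_q$ and $r=R_t(E_q)$, and restrict the integral to $u\le\beta_q$. This gives $kl(p\|r)\ge\beta_q(\hat\theta_q-\theta_q)^2/2$. Both claims follow from Lemma 1. □

The coin for a treatment costs no more than the error in its propensity score.

**Lemma 4.** *Let $e,\hat e$ be positive distributions on a finite set, with $e(x)\ge\eta$ for all $x$. Put $a(x)=\eta/(2e(x))$ and $\hat a(x)=\eta/(2\max\{\hat e(x),\eta\})$. Then*
$$\sum_xe(x)\,kl(a(x)\|\hat a(x))\le KL(e\|\hat e).$$

Our first application needs neither a diagram nor identifiability. Let $\mathbf U_0$ be the exogenous variables shared by two or more observed variables, and define
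$$J=\sum_{\text{treatments }V_i}I(V_i;\mathbf U_0\mid\mathbf V_{<i}).$$
By the chain rule, $J\le I(\mathbf V;\mathbf U_0)$. Thus $J=0$ without hidden confounding. If $\mathbf U_0$ has $h$ states, then $J\le\log h$, however many variables it affects.

**Theorem 4.** *Suppose each query intervenes on at most $k$ variables, and every treatment satisfies $P(v_i\mid\mathbf v_{<i},\mathbf u_0)\ge\eta$ for all values. A procedure that knows only $P^S$, $\mu$, $\eta$ and the causal order attains, with $m$ benchmarks, risk at most*
$$2\Big(\frac2\eta\Big)^k\frac{2\delta+J}{m+1}.$$

*Proof.* For each treatment, let $e_i=P(\cdot\mid\mathbf V_{<i},\mathbf U_0)$ and $\hat e_i=P^S(\cdot\mid\mathbf V_{<i})$. Define $a_i$ and $\hat a_i$ by Lemma 4, evaluated at $V_i$. Given $\mathbf U_0$ there is no hidden confounding, so the truncated factorization gives
$$P_{\mathbf x}(\mathbf y)=E\Big[1\{\mathbf X=\mathbf x,\mathbf Y=\mathbf y\}\Big/\prod_{V_i\in\mathbf X}e_i(V_i)\Big].$$
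This is (1) with $\beta_q=(\eta/2)^{|\mathbf X|}$. By Lemma 4,
$$E\,kl(a_i\|\hat a_i)\le E\,KL(e_i\|\hat e_i)=I(V_i;\mathbf U_0\mid\mathbf V_{<i})+E\,KL\big(P(\cdot\mid\mathbf V_{<i})\,\|\,\hat e_i\big).$$
The last terms sum to at most $\delta$ by the chain rule. Hence $\Lambda\le2\delta+J$, and Lemma 3 applies. □

### Recovering Identifiable Effects Systematically

In a diagram with many separate hidden confounders, $J$ can grow linearly with $n$. For identifiable effects, the c-factor decomposition lets us remove $J$.

The biased distribution need not factorize according to $\mathcal G$, so we first construct a distribution that does. Among all products of conditional distributions $R(\mathbf v)=\prod_iR_i(v_i\mid\mathbf t_i)$, with $\mathbf T_i$ as in (F2), choose one that maximizes
$$\min_{\mathbf v}R(\mathbf v)/P^S(\mathbf v).$$
The maximum is attained by compactness, and the choice uses only $P^S$ and $\mathcal G$. Define
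$$\hat Q[C]=\prod_{V_i\in C}R_i(v_i\mid\mathbf t_i),\qquad r_C=\frac{\hat Q[C]}{Q[C]},\qquad \Delta_C=E_P\,g(r_C),$$
where $g(r)=r-1-\log r\ge0$.

**Lemma 5.** *Each $\hat Q[C]$ is positive, and $\sum_C\Delta_C\le\Delta$.*

*Proof.* By (F1) and (F2), $P$ is one of the candidates, and $P\ge\alpha P^S$. Hence $R\ge\alpha P^S>0$, and $KL(P\|R)\le\delta+\log(1/\alpha)=\Delta$.

The function $P\,r_C$ is a product of conditional distributions, one for each variable given some of its predecessors. It therefore sums to 1, so $\Delta_C=-E_P\log r_C$. Since $\prod_Cr_C=R/P$, these terms sum to $KL(P\|R)$. □

So, although no c-factor need be recoverable, their errors have a bounded sum. This leads to our general result.

**Theorem 5.** *Let $\mathcal G$ be any diagram and $\mu$ any workload of effects identifiable in $\mathcal G$. Suppose that:*

*(i) each intervention meets at most $k$ c-components;*

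*(ii) each c-component $C$ containing a treatment has at most $c$ variables, and satisfies $P(\mathbf v_C\mid\mathbf z)\ge\lambda$ for all values, where $\mathbf Z=Pa(C)\setminus C$.*

*Then a procedure that knows $P^S,\mathcal G,\mu$ and $\lambda$ attains, with $m$ benchmarks, risk at most*
$$K(c,k,\lambda)\,\frac{\Delta}{m+1}.$$
*The constant depends only on $c$, $k$ and $\lambda$.*

The theorem covers back-door, front-door and nested formulas alike. It places no restriction on the number of parents, the outcome sets, or the c-components without treatments. Its constant grows quickly with $c$. For the following class of treatments we obtain the correct dependence, assuming overlap only for the treatment itself.

**Theorem 6.** *Suppose each query intervenes on one variable, no treatment has a descendant in its own c-component, and each c-component contains at most $c$ treatments. Suppose also that every treatment $X$ satisfies $P(x\mid\mathbf n)\ge\eta$ for all values, where $\mathbf N$ consists of the variables other than $X$ and its descendants.*

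*Then a procedure that knows $P^S,\mathcal G,\mu$ and $\eta$ attains, with $m$ benchmarks, risk at most*
$$\frac{4(c+1)\Delta}{\eta(m+1)}.$$

*Proof.* Let $C$ be the c-component of a treatment $X$. The set $\mathbf N\cup\{X\}$ is ancestral and contains $Pa(C)$. By (F1), $P(x,\mathbf n)=Q[C]\,Q[\mathbf N\setminus C]$, and the second factor does not involve $x$. Thus
$$e(x):=P(x\mid\mathbf n)=\frac{Q[C]}{\sum_xQ[C]}=\frac{Q[C]}{Q[C\setminus X]}.$$
Again by (F1), $P_x(\mathbf v\setminus x)=P(\mathbf v)/e(x)$. Put $\hat e=\hat Q[C]/\sum_x\hat Q[C]$, and give $X$ the coin of Lemma 4. Then (1) holds with $\beta_q=\eta/2$.

For fixed $\mathbf n$ we have $r_C=b\,\hat e/e$, where $b>0$ does not depend on $x$. Therefore
$$\sum_xe(x)\,g(r_C)=g(b)+KL(e\|\hat e)\ge KL(e\|\hat e).$$
By Lemma 4, the coin of $X$ contributes at most $\Delta_C$ to $\Lambda$. Lemma 5 gives $\Lambda\le\delta+c\Delta\le(c+1)\Delta$, and Lemma 3 applies. □

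To see why $c$ appears, let $X_1,\dots,X_c$ be binary parents of $Y$ that share a hidden cause. Suppose all variables look independent and uniform in the biased data. In the population, let the parity of an unknown set $A$ of at least two treatments be biased, and let $Y$ be a noisy copy of that parity. Selection of constant strength hides both facts. Intervening on $X_i$ changes the law of $Y$ exactly when $X_i\in A$, so the effects encode about $c$ unknown bits. The next theorem develops this example.

**Theorem 7.** *Let $0<\eta\le1/9$ and $m\ge1$. The following bounds hold, with absolute constants, for every procedure that receives $m$ adaptively chosen benchmarks, or any $m$ bits of external information.*

*(i) For $c\ge1$ and $\Delta_0\ge2$, there are a diagram, a workload and a biased distribution for which the risk is $\Omega(\min\{1,c\Delta_0/(\eta m)\})$ in some model that satisfies the assumptions of Theorem 6 and has $\Delta\le\Delta_0$.*

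*(ii) For $J_0>0$, there are a causal order, a workload and a biased distribution for which the risk is $\Omega(\min\{1,J_0/(\eta m)\})$ in some model that satisfies the assumptions of Theorem 4 and has $k=1$, $\delta=0$ and $J\le J_0$.*

Part (i) matches Theorem 6 in all four parameters. For $c=1$ its models have no hidden confounders. Hence both terms of Theorem 4 are also needed when $k=1$ and the bound on $\delta$ is at least 2.

Finally, the average over a workload can be replaced by a guarantee for every query, if the benchmarks are chosen by someone who holds the unbiased answers.

**Corollary 1.** *Under the assumptions of Theorem 4, 5 or 6, write the risk bound as $\rho/(m+1)$. In each model there is a list of at most $\rho/\varepsilon^2$ benchmarks from which every query of the workload is recovered within $\varepsilon$.*

*Proof.* While the current iterate errs by more than $\varepsilon$ on some query, rake on that query. By Lemma 3, the squared errors at these steps sum to at most $\rho$. □

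## Conclusions

We studied recovery from selection bias when nothing is known about the causes of selection. Under bounded selection strength and the stated overlap and size conditions, a bounded amount of external data approximately recovers most of a workload. This holds for census tables (Thm. 1) and for benchmark effects, even when identification requires arbitrarily many variables (Thms. 4–6). Thms. 2 and 7 give matching lower bounds for adjustment queries and for single treatments.

The results do not certify any particular effect. The risk bounds require the external queries to be drawn from the workload, and subpopulations that can never be selected are not covered. Thms. 4–6 concern the information in $P^S$, and we do not claim that their procedures are computationally efficient. Efficient versions, and the best dependence on $c$ in Thm. 5, remain open.

## Appendix A. Proofs of Lemmas 2 and 4

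*Proof of Lemma 2.* Write $L=KL(P(\mathbf W_q)\|R)$.

(i) Let $L_1=KL(P(\mathbf Z)\|R(\mathbf Z))$ and
$$L_2=\sum_{\mathbf z}P(\mathbf x,\mathbf z)\,kl\big(P(\mathbf y\mid\mathbf x,\mathbf z)\,\|\,R(\mathbf y\mid\mathbf x,\mathbf z)\big).$$
The chain rule and data processing give $L_1+L_2\le L$. By the inequalities of Pinsker and Jensen, and since $P(\mathbf z)\le P(\mathbf x,\mathbf z)/\eta$,
$$\begin{aligned}|F_q(R)-\theta_q|&\le TV(P(\mathbf Z),R(\mathbf Z))+\sum_{\mathbf z}P(\mathbf z)\,|P(\mathbf y\mid\mathbf x,\mathbf z)-R(\mathbf y\mid\mathbf x,\mathbf z)|\\&\le\sqrt{L_1/2}+\sqrt{L_2/(2\eta)}.\end{aligned}$$
By Cauchy–Schwarz, the square is at most $(\frac12+\frac1{2\eta})L\le L/\eta$.

(ii) Put $u=\sqrt{L/\lambda}$. Since $L\ge\sum(\sqrt P-\sqrt R)^2$, every cell satisfies $|\sqrt{R/P}-1|\le u$. If $u\le1/2$, then $|\log(R/P)|\le3u$ in every cell, so $|\log(F_q(R)/\theta_q)|\le3du$. For numbers in $(0,1]$, this also bounds their difference. If $u>1/2$, then $3du>1$ and the bound is trivial. □

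*Proof of Lemma 4.* For $a,\hat a\in(0,1/2]$, use $1-u\ge1/2$ in (2) to get
$$kl(a\|\hat a)\le2a\,g(\hat a/a).\tag{3}$$
Fix $x$, drop it from the notation, and let $\tilde e=\max\{\hat e,\eta\}$. By (3), $e\,kl(a\|\hat a)\le\eta\,g(e/\tilde e)$.

The functions $u\mapsto\eta\,g(e/u)$ and $u\mapsto e\,g(u/e)$ both vanish at $u=e$. Their derivatives are $\eta(u-e)/u^2$ and $(u-e)/u$. These have the same sign, and the first is no larger in absolute value when $u\ge\eta$. Hence
$$\eta\,g(e/\tilde e)\le e\,g(\tilde e/e)\le e\,g(\hat e/e),$$
where the last step holds because $\tilde e$ lies between $e$ and $\hat e$. Finally, $\sum_xe\,g(\hat e/e)=KL(e\|\hat e)$. □

## Appendix B. Proof of Theorem 3

We replace raking by the exponentiated gradient update of Kivinen and Warmuth (1997), which tolerates errors in the external data. Write $Rf$ for $E_R[f]$.

**Lemma 6.** *Let $f_t$ be vector-valued functions on $\Omega$ whose ranges have Euclidean diameter at most $b$, and let $y_t$ be arbitrary vectors. Let $R_1$ be positive, and set*
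$$R_{t+1}\propto R_t\exp\big(4b^{-2}\langle y_t-R_tf_t,\,f_t\rangle\big).$$
*Then every distribution $P^*$ satisfies*
$$\sum_t\|P^*f_t-R_tf_t\|^2\le\frac{b^2}2KL(P^*\|R_1)+\sum_t\|y_t-P^*f_t\|^2.$$

*Proof.* Let $u=P^*f_t-R_tf_t$, $w=y_t-P^*f_t$ and $h=4b^{-2}(u+w)$. The function $\langle h,f_t\rangle$ has range of length at most $b\|h\|$. Hoeffding's lemma gives
$$KL(P^*\|R_t)-KL(P^*\|R_{t+1})\ge\langle h,u\rangle-\frac{b^2\|h\|^2}8=\frac2{b^2}\big(\|u\|^2-\|w\|^2\big).$$
Sum over $t$. □

*Proof of Theorem 3.* Let $\Omega$ index the biased records, and let $R_1$ be uniform. Let $f_t$ be the indicator vector of the value of $\mathbf W_{q_t}$, so that we may take $b^2=2$. Let $y_t$ be the empirical table of $\mathbf W_{q_t}$ in the unbiased sample. Output the average $\bar R$ of $R_1,\dots,R_{m+1}$.

For the analysis only, retain each biased record $\mathbf v$ with probability $P(\mathbf v)/(\Gamma P^S(\mathbf v))$. The number $N$ retained is Binomial$(N_b,1/\Gamma)$, so $E[1/(N+1)]\le\Gamma/N_b$. Given $N$, the retained records are independent draws from $P$. Let $P^*$ be uniform on them, or a point mass on the first record if $N=0$. For every $q$,
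$$E\|P^*(\mathbf W_q)-P(\mathbf W_q)\|^2\le E\frac2{N+1}\le\frac{2\Gamma}{N_b}.\tag{4}$$
Jensen's inequality gives
$$E\,KL(P^*\|R_1)\le E\log\frac{2N_b}{N+1}\le\log(2\Gamma).$$
Given $q_t$, the table $y_t$ is unbiased and independent of $P^*$. Hence $E\|y_t-P^*f_t\|^2\le1/N_u+2\Gamma/N_b$.

Apply Lemma 6 with one further fictitious query. Each $q_t$ is independent of $(R_t,P^*)$, so convexity gives
$$E\,E_q\|\bar R(\mathbf W_q)-P^*(\mathbf W_q)\|^2\le\frac{\log(2\Gamma)}{m+1}+\frac1{N_u}+\frac{2\Gamma}{N_b}.$$
Combine this with (4), using $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$. □

The same update handles noisy benchmarks. In Lemma 3, take $f_t=1_{E_{q_t}}/\beta_{q_t}$, $b=1/\beta$ and $P^*=\tilde P$. If each benchmark has mean squared error at most $\tau^2$, the risk is at most $\Lambda/(2\beta^2(m+1))+\tau^2$.

## Appendix C. Proof of Theorem 5

We need two elementary estimates. Let $\psi(u)=\min\{|u|,u^2\}$. This function increases with $|u|$, and $\psi(du)\le d^2\psi(u)$ for $d\ge1$.

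**Lemma 7.** *(i) $g(e^u)\ge\psi(u)/3$ for all real $u$.*

*(ii) $kl(a\|\hat a)\le\psi(\log(\hat a/a))$ for $a,\hat a\in(0,1/2]$.*

*Proof.* (i) For $u\ge-1$, use $e^u\ge1+u+u^2/2+u^3/6$. For $u<-1$, convexity of $u\mapsto g(e^u)$ gives $g(e^u)\ge|u|\,g(e^{-1})=|u|/e$.

(ii) Put $u=\log(\hat a/a)$ and use (3). For $u\le1$ we have $g(e^u)\le\psi(u)$ and $2a\le1$. For $u>1$ we have $2a\,g(e^u)\le2\hat a\le1\le\psi(u)$. □

*Proof of Theorem 5.* We construct coins for Lemma 3.

*Step 1: the coins.* Let $C$ contain a treatment, and let $\mathbf Z=Pa(C)\setminus C$. Each factor $P(v_i\mid\mathbf t_i)$ in (F2) is an average of numbers $P(v_i\mid\mathbf v_{C\setminus V_i},\mathbf z)$, each at least $P(\mathbf v_C\mid\mathbf z)\ge\lambda$. Hence $Q[C]\ge\ell:=\lambda^c$.

Consider the sets $\mathbf E=\mathbf D\cap C$ that arise from queries intervening in $C$. There are at most $2^c$ of them. By (F3), each has an expression $\Phi_{C,\mathbf E}$ with
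$$\Phi_{C,\mathbf E}(Q[C])=Q[\mathbf E]/Q[C],$$
where $Q[\emptyset]=1$. Its value at $(\mathbf v_C,\mathbf z)$ uses only entries of $Q[C]$ with the same $\mathbf z$. There are finitely many diagrams on at most $c$ vertices, so all these expressions have degree at most some $d=d(c)\ge1$. Define
$$a_{C,\mathbf E}=\frac\ell2\,\frac{Q[\mathbf E]}{Q[C]},\qquad\hat a_{C,\mathbf E}=\min\Big\{\frac12,\ \frac\ell2\,\Phi_{C,\mathbf E}(\hat Q[C])\Big\}.$$
Both lie in $(0,1/2]$, and the analyst knows the second.

*Step 2: linearity.* Fix a query, and let $\mathcal C$ be the set of c-components that meet $\mathbf X$. Put
$$\tilde{\mathbf X}=\bigcup_{C\in\mathcal C}(C\setminus\mathbf D)\supseteq\mathbf X,$$
and extend $\mathbf x$ arbitrarily to $\tilde{\mathbf x}$. The added variables are not ancestors of $\mathbf Y$ once $\mathbf X$ is fixed, so $P_{\tilde{\mathbf x}}(\mathbf y)=P_{\mathbf x}(\mathbf y)$. By (F1),
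$$Q[\mathbf V\setminus\tilde{\mathbf X}]=P(\mathbf v)\prod_{C\in\mathcal C}\frac{Q[\mathbf D\cap C]}{Q[C]}.$$
Summing over the event $A_q=\{\tilde{\mathbf X}=\tilde{\mathbf x},\mathbf Y=\mathbf y\}$ gives (1), with $\beta_q=(\ell/2)^{|\mathcal C|}\ge(\ell/2)^k$.

*Step 3: the budget.* Let $\xi(\mathbf z)=\max_{\mathbf v_C}|\log r_C(\mathbf v_C,\mathbf z)|$. The maximizing value has conditional probability at least $\lambda$. Lemma 7(i) therefore gives
$$\Delta_C\ge\frac\lambda3\,E\,\psi(\xi(\mathbf Z)).$$
By the degree bound, $|\log(\hat a_{C,\mathbf E}/a_{C,\mathbf E})|\le d\,\xi(\mathbf Z)$, since truncation at $1/2$ can only move $\hat a$ toward $a$. Lemma 7(ii) then gives
$$E\,kl(a_{C,\mathbf E}\|\hat a_{C,\mathbf E})\le d^2E\,\psi(\xi(\mathbf Z))\le3d^2\Delta_C/\lambda.$$
Sum over $\mathbf E$ and $C$ and use Lemma 5 to get $\Lambda\le(1+3\cdot2^cd^2/\lambda)\Delta$. Lemma 3 proves the theorem with
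$$K(c,k,\lambda)=2\,(2/\lambda^c)^k\,\big(1+3\cdot2^c\,d(c)^2/\lambda\big).\qquad\square$$

## Appendix D. Proofs of Theorems 2 and 7

Any two positive distributions $P,P^S$ are related by a selection mechanism: take $P(S{=}1\mid\mathbf v)=\alpha P^S(\mathbf v)/P(\mathbf v)$ with $\alpha=\min_{\mathbf v}P/P^S$. All three constructions use the following lemma.

**Lemma 8.** *Consider models indexed by $\sigma\in\{\pm1\}^N$, with $N\ge2m$, that share a diagram and a biased distribution. Let the workload be uniform on $N$ queries with values $\theta_j=1/2+\varepsilon\sigma_j$. Suppose that, for each outcome of a procedure's random choices, its external information takes at most $2^m$ values on this family. Then its risk is at least $\varepsilon^2/4$ in some model.*

*Proof.* Fix the random choices, draw $\sigma$ uniformly, and let $O$ be the external information. With entropy measured in bits,
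$$\sum_jH(\sigma_j\mid O)\ge H(\sigma\mid O)\ge N-m\ge N/2.$$
A sign equal to $+1$ with probability $p$ has variance $4p(1-p)$ and entropy at most $2\sqrt{p(1-p)}$. By Jensen's inequality, the average conditional variance of the signs is at least $1/4$. The risk averaged over $\sigma$ is thus at least $\varepsilon^2/4$, and it remains so after averaging over the random choices. □

In such a family each benchmark has two possible values. The lemma therefore covers $m$ adaptive benchmarks as well as $m$ arbitrary bits.

*Proof of Theorem 2.* Take $2m$ independent blocks. Each has $\pm1$-valued variables $Z_1,\dots,Z_{k-2},X,Y$, with arrows $Z_i\to X$, $Z_i\to Y$ and $X\to Y$. The $Z_i$ are independent and uniform. Put $\chi=\prod_iz_i$. Let the propensity $e(1\mid\mathbf z)$ equal $\eta$ if $\chi=1$, and $1/2$ otherwise.

A block with sign $\sigma$ has distribution
$$P(\mathbf z,x,y)=2^{-(k-1)}\big(e(x\mid\mathbf z)+\sigma t\eta\,\chi xy\big),\qquad t^2=\min\Big\{\frac14,\frac{\delta_0}{4m\eta}\Big\}.$$
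This is positive, is compatible with the diagram, and has overlap $\eta$. Let $P^S$ be given by the same expression with $t=0$.

The relative entropy of a block is at most its chi-squared divergence, which is
$$t^2\eta^2\,E_{\mathbf z}\sum_x\frac1{e(x\mid\mathbf z)}\le2\eta t^2.$$
Hence $\delta\le\delta_0$. The query of the block has value
$$P(Y{=}1\mid do(X{=}1))=\frac12+\frac{\sigma t(1-2\eta)}4.$$

Summing out any one variable of a block removes its sign. A census therefore depends only on the signs of the completely measured blocks, and there are at most $m$ of these. Even for an adaptive procedure, the transcript is determined by at most $m$ successively revealed signs. Lemma 8 gives risk at least $t^2/256$. □

*Proof of Theorem 7(i).* Put $h=\lfloor\Delta_0/2\rfloor$ and $r=\lfloor1/(9\eta)\rfloor$. Let $L$ be the least odd integer with $hcrL\ge2m$. We take $h$ independent blocks, each with its own signs $\sigma_{i,a,l}$ for $i\le c$, $a\le r$ and $l\le L$.

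*The diagram.* A block contains:

- a root $Z=(z_0,\dots,z_L)\in\{\pm1\}^{L+1}$, which is a parent of all other variables in the block;
- treatments $X_1,\dots,X_c$ with values in $\{1,\dots,r\}\times\{+,-,0\}$, sharing one hidden cause;
- a child $Y\in\{\pm1\}$ of all the treatments;
- children $Y_1,\dots,Y_L\in\{\pm1\}$ of $Y$.

*The distributions.* Under $P^S$, the variables $Z,X_1,\dots,X_c,Y$ are independent and uniform. Also $Y_l=Yz_lN_l$, where the $N_l$ are independent signs with mean $1/2$. Define, with the dependence on $z$ left implicit,
$$f_i(a,\pm)=\pm\operatorname{sign}\Big(\sum_{l=1}^L\sigma_{i,a,l}z_l\Big),\qquad f_i(a,0)=1,\qquad\varphi=z_0\prod_{i=1}^cf_i(x_i).$$
For every $z$, the average of $f_i$ over its $3r$ arguments is $1/3$. The population is
$$P=P^S\cdot(1+\varphi/2)(1+y\varphi/2).$$
Summing over the $Y_l$, then $y$, then $z_0$ shows that this is a distribution. It is compatible with the diagram. Indeed, the hidden cause can store one draw from $P(x_1,\dots,x_c\mid z)$ for each $z$, and $Y$ has conditional mean $\varphi/2$ given its parents.

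*The assumptions.* No treatment has a descendant in its c-component. Each treatment value has conditional probability at least
$$\frac{1/2}{3r\cdot3/2}=\frac1{9r}\ge\eta$$
given the non-descendants. In each block, $P/P^S\ge1/4$, and the relative entropy is $2\,kl(\frac34\|\frac12)<0.27$. Thus $\Delta\le h(\log4+0.27)\le\Delta_0$.

*The effects.* Let $\varphi'$ be $\varphi$ with $x_i$ replaced by $(a,+)$. Then
$$E[Y_l\mid do(X_i{=}(a,+))]=\tfrac14E_{P^S}\big[(1+\varphi/2)\,z_l\,\varphi'\big].$$
The term without $\varphi$ vanishes on averaging over $z_0$. Also $\varphi\varphi'=f_i(x_i)f_i(a,+)$. The expression therefore equals
$$\tfrac1{24}E_{P^S}[z_lf_i(a,+)]=\frac{\gamma\,\sigma_{i,a,l}}{24},\qquad\gamma=\frac{E|z_1+\dots+z_L|}L.$$
The sum $z_1+\dots+z_L$ has second moment $L$ and fourth moment at most $3L^2$. Hölder's inequality gives $\gamma^2\ge1/(3L)$.

We thus have $hcrL\ge2m$ queries with values
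$$P(Y_l{=}1\mid do(X_i{=}(a,+)))=\frac12+\frac{\gamma\,\sigma_{i,a,l}}{48}.$$
By Lemma 8, the risk is $\Omega(1/L)$. The claim follows from $L\le2+2m/(hcr)$, $h\ge\Delta_0/4$ and $r\ge1/(18\eta)$. □

*Proof of Theorem 7(ii).* Let every unit be selected. Take $2m$ independent pairs $X\to Y$, ordered pair by pair, with $X\in\{0,1\}$ and $Y\in\{\pm1\}$. Each pair has its own sign $\sigma$ and a uniform hidden confounder $U\in\{\pm1\}$. With $t^2=\min\{1/4,J_0/(6m\eta)\}$, set
$$P(X{=}1\mid U)=2\eta(1-\sigma tU),\qquad E[Y\mid X,U]=X(U+\sigma t)/2.$$
Both values of $X$ have conditional probability at least $\eta$. Since $E[U\mid X{=}1]=-\sigma t$, the observed distribution has $P(X{=}1)=2\eta$ and $E[Y\mid X]=0$ for either sign. However,
$$P(Y{=}1\mid do(X{=}1))=\frac12+\frac{\sigma t}4.$$
The chi-squared bound gives $I(X;U)\le2\eta t^2/(1-2\eta)\le3\eta t^2$, so $J\le J_0$. Lemma 8 gives risk at least $t^2/64$. □
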